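\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xeq}{x^{\textup{eq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Coverage of a convex body by unreliable planks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frasca, Garin, Gerencs\'er and Hendrickx showed that $n$ sensors on the unit interval, failing independently with a fixed probability $p$, have an optimal expected covering radius asymptotic to $\frac{1}{2\log p^{-1}}\frac{\log n}{n}$. We ask whether this can be improved when the interval becomes a convex body in $\real^d$ and the sensors become hyperplanes of arbitrary orientations. We consider bodies of minimal width one in Euclidean space and balls of diameter one in any norm. In both settings we prove that the constant cannot be improved if $d=n^{o(1)}$, and that the order cannot be improved if $d\le n^{\alpha}$ for a fixed $\alpha<1$. For general norms both ranges are sharp: in the $\ell_1$ ball of dimension $n^{\alpha}$, the cost can be multiplied by $1-\alpha+o(1)$. The main tool is an extension of the plank theorems of Bang and Ball to planks that are deleted independently at random.
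\end{abstract}

\section{Introduction}

A network whose sensors may fail needs redundancy, and a basic design question is how much. Frasca, Garin, Gerencs\'er and Hendrickx~\cite{FGGH} answered it for $n$ sensors on $[0,1]$ that fail independently with probability $p$. Their cost is the expected radius with which the active sensors cover the interval. They proved that the equispaced placement $\xeq$ has cost
\begin{equation}\label{eq:source}
C(\xeq)=\frac{1}{2\log p^{-1}}\frac{\log n}{n}+O\Big(\frac1n\Big),
\end{equation}
and that no placement is better by more than $O(1/n)$. Reliable sensors achieve $\frac1{2n}$, so the price of failures is a factor $\log n/\log p^{-1}$. The optimality proof in~\cite{FGGH} uses the order of the sensors along the interval, which makes the problem a linear program.

A point of the line is also a hyperplane. Hence~\eqref{eq:source} is also the cost of guarding a planar region of width one by parallel light beams, or a convex body of any dimension by parallel hyperplanes. The designer now has a new freedom, since the sensors can be tilted so that differently oriented ones back each other up. In this paper we study how far this freedom can improve~\eqref{eq:source}.

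Without failures, tilting gains nothing. The region within a given distance of a hyperplane is called a \emph{plank}. Bang~\cite{Bang} solved Tarski's problem by proving that planks covering a convex body have total width at least the minimal width of the body. Ball~\cite{Ball} proved the corresponding statement for the ball of any normed space; see~\cite{Ver} for a survey and~\cite{AP} for a recent short proof. Quantitative versions estimate the volume left uncovered when the total width is too small~\cite{BP}. These results do not detect the logarithm in~\eqref{eq:source}, because at that radius the active planks have a total width of order $\log n$. Logarithmic factors are known for particular random models, such as Poisson lines~\cite{CH} and flats spanned by random points~\cite{flats}. We are not aware of an earlier bound of this kind for arbitrary placements.

Our first result, Theorem~\ref{th:plank}, is a plank theorem in which each plank has its own width and its own failure probability. When the probabilities vanish, it reduces to the theorems of Bang and Ball. In Theorem~\ref{th:cost} we deduce that, in either of their settings, every placement in dimension $d$ has cost at least
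\[
\frac{\log M-2\log d-2\log\log M-11}{2M},\qquad\text{provided } M=n\log p^{-1}\ge3 .
\]
Thus, for fixed $p$ and $d=n^{o(1)}$, parallel equispaced sensors are asymptotically optimal. The loss of a multiple of $\log d$ is unavoidable for general norms: Theorem~\ref{th:cross} gives a placement in the $\ell_1$ ball that replaces $\log n$ by $\log(n/d)$ in the leading term of~\eqref{eq:source}, when $n/d$ is large. Theorem~\ref{th:order} shows that the order $\log n/n$ nevertheless persists for $d\le n^\alpha$, $\alpha<1$. In fixed dimension, we also obtain asymptotically sharp lower bounds for random placements and for the failure model of Cort\'es~\cite{Cortes}.

The proofs borrow several ideas. We maximize a smoothed and weighted form of Bang's function, and let its center vary as in the Alexandrov--Bakelman--Pucci method~\cite[Ch.~3]{CC}. This produces a random point of the body, which we use in a second moment argument of the kind familiar from random coverings of the circle~\cite[Ch.~11]{Kahane}. The link between the two steps is a determinant inequality of Ball~\cite{BallCube}. Theorem~\ref{th:order} also uses the fragmentation method of~\cite{ALWZ,FKNP}, in the form given in~\cite{MNSZ}.

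\subsection*{Paper structure}
We define the problem in \S~\ref{sec:def} and prove the plank theorem in \S~\ref{sec:plank}. The lower bound on the cost follows in \S~\ref{sec:cost}. Large dimensions are treated in \S~\ref{sec:large}, and random placements and the Cort\'es model in \S~\ref{sec:other}. In \S~\ref{sec:concl} we list what remains open. Three lemmas are proved in the appendices.

\section{Problem definition}\label{sec:def}

Let $K\subset\real^d$ be a convex body, that is, a compact convex set with nonempty interior. We write $w_K(u)$ for its width in the direction of the unit vector $u$, and $w(K)=\min_u w_K(u)$. The distance from a point $s$ to the hyperplane $H=\{y:\ip{u}{y}=b\}$ is normalized in one of two ways.
\begin{itemize}
\item[(E)] \emph{Euclidean setting:} $K$ is arbitrary and $\dist(s,H)=|\ip us-b|/w(K)$.
\item[(N)] \emph{Normed setting:} $K=-K$ and $\dist(s,H)=|\ip us-b|/w_K(u)$.
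\end{itemize}
In (N), this is the distance in the norm for which $K$ is a ball of diameter one, and it is invariant under linear changes of coordinates. In both settings, the \emph{plank of width $\delta$} around $H$ is $\{s:\dist(s,H)<\delta/2\}$.

A \emph{placement} is a list $x=(H_1,\dots,H_n)$ of hyperplanes, with repetitions allowed. If $A\subseteq[n]=\{1,\dots,n\}$ is the set of active sensors, the cost is
\[
C_0(x_A)=\min\Big\{1,\ \max_{s\in K}\min_{i\in A}\dist(s,H_i)\Big\},\qquad C_0(x_\emptyset)=1 .
\]
The truncation at $1$ can only strengthen our lower bounds.

\begin{prob}[Unreliable hyperplanes]\label{prob}
Each sensor fails with probability $p\in(0,1)$, independently of the others. Minimize $C(x)=\E[C_0(x_A)]$ over all placements $x$.
\end{prob}

For $K=[0,1]$ this is Problem~1 of~\cite{FGGH}. For a general $K$, project onto a direction of minimal width and identify the projection with $[0,1]$. We denote by $\xeq$ the parallel hyperplanes lying over the points $\frac{2i-1}{2n}$, $i\in[n]$. Their cost does not depend on $K$, and by~\cite[Theorem~2]{FGGH} it satisfies~\eqref{eq:source} for fixed $p$.

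Throughout, logarithms are natural, $\ball$ is the Euclidean unit ball of $\real^d$, and $\preceq$ is the positive semidefinite order. Given unit vectors $u_i$ and an index set $I$, we write $\Delta_I$ for the $|I|$-dimensional volume of the parallelepiped spanned by $(u_i)_{i\in I}$. Thus $0\le\Delta_I\le1$ and $\Delta_\emptyset=1$.

\section{A plank theorem with failures}\label{sec:plank}

The next result says that a thin unreliable plank counts for only a small fraction of its width.

\begin{theorem}[Unreliable planks]\label{th:plank}
In setting (E) or (N), consider planks of widths $\delta_1,\dots,\delta_n>0$ that fail independently with probabilities $p_1,\dots,p_n\in[0,1)$. Let $\eps\in(0,1)$ and $\kappa>0$. If
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\delta_i\,\min\Big\{1,\ \frac{\log p_i^{-1}}{\log(1+\kappa/\delta_i)}\Big\}<1-\eps,
\end{equation}
then with probability at least $\exp(-2\kappa d^2/\eps)$ some point of $K$ lies in no active plank.
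\end{theorem}

The minimum is read as $1$ when $p_i=0$. Since~\eqref{eq:budget} is strict, the theorem also holds for closed planks. If all the $p_i$ vanish, it states that planks of total width less than one do not cover $K$. This is Bang's theorem in setting (E) and Ball's theorem in setting (N).

We prove Theorem~\ref{th:plank} by constructing a random point of $K$ such that two independent copies of it rarely share many planks.

\subsection{Two lemmas}

The first lemma selects coordinates. Its Euclidean case is the usual first step in Bang's proof, and its normed case plays the role of the symmetrization step in Ball's. The proof is in Appendix~\ref{ap:coord}.

\begin{lemma}\label{lem:coord}
In setting (E) or (N), let $H_1,\dots,H_n$ be hyperplanes, let $\eps\in(0,1)$, and let $\mu_i>0$ satisfy $\sum_i\mu_i\le1-\eps$. There are affine coordinates in which, writing $H_i=\{y:\ip{u_i}{y}=b_i\}$ with $|u_i|=1$,
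\begin{gather}
|\ip{u_i}{s}-b_i|\le2\dist(s,H_i)\quad\text{for all $s$ and $i$},\label{eq:dist}\\
\rho\,\ball+\sum_{i=1}^n\mu_i[-u_i,u_i]\subseteq K,\qquad\text{where }\rho=\frac{\eps}{\sqrt{d+1}}.\label{eq:zono}
\end{gather}
\end{lemma}

The second lemma is a form of Ball's determinant inequality~\cite{BallCube}. Its short proof is recalled in Appendix~\ref{ap:det}.

\begin{lemma}\label{lem:det}
Let $(u_i)_{i\in J}$ be finitely many unit vectors, and let $c_i>0$ satisfy $\sum_{i\in J}c_iu_iu_i^\top\preceq\Id$. Then, for all $t_i\ge0$,
\[
\prod_{i\in J}(1+t_i)^{c_i}\le\det\Big(\Id+\sum_{i\in J}c_it_iu_iu_i^\top\Big)=\sum_{I\subseteq J}\Delta_I^2\prod_{i\in I}c_it_i .
\]
\end{lemma}

\subsection{Construction of a random point}

\begin{proposition}[Random point]\label{prop:point}
In setting (E) or (N), consider planks of widths $\delta_1,\dots,\delta_n>0$. Let $\eps\in(0,1)$, and let $c_i>0$ satisfy $\sum_ic_i\delta_i\le1-\eps$. There is a random point $Y\in K$ such that the set $S\subseteq[n]$ of planks containing $Y$ has the following properties.
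\begin{itemize}
\item[(a)] Always $\sum_{i\in S}c_i\le d$, and $c_i\le1$ for every $i\in S$.
\item[(b)] For every fixed $J\subseteq[n]$ and all $t_i\ge0$,
\[
\E\Big[\prod_{i\in J\cap S}(1+t_i)^{c_i}\Big]\le\exp\Big(\frac{2d}{\eps}\sum_{i\in J}c_it_i\delta_i\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:coord} to the middle hyperplanes of the planks, with $\mu_i=c_i\delta_i$. By~\eqref{eq:dist}, every point $y$ of plank $i$ satisfies $|\ip{u_i}{y}-b_i|<\delta_i$. Let $\psi_i:\real\to\real$ have derivative
\[
\psi_i'(r)=\max\{-\delta_i,\min\{\delta_i,r-b_i\}\},
\]
and put $\Phi(y)=\sum_ic_i\psi_i(\ip{u_i}{y})$. The function $\Phi$ is convex, Lipschitz and continuously differentiable. Hence, for each $z\in\real^d$, the function
\[
G_z(y)=\Phi(y)-\tfrac12|y-z|^2
\]
has a nonempty compact set of maximizers. Let $y(z)$ be the lexicographically smallest one, which is a Borel function of $z$. We set $Y=y(z)$ with $z$ uniformly distributed in $\rho\,\ball$. The first-order condition reads
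\[
y(z)-z=\nabla\Phi(y(z))\in\sum_ic_i\delta_i[-u_i,u_i],
\]
so $Y\in K$ by~\eqref{eq:zono}.

\smallskip\noindent\emph{Step 1: the second-order condition.}
Every $\psi_i$ is convex, and for $i\in S$ it has second derivative $1$ near $\ip{u_i}{Y}$. Therefore, for all small $v\in\real^d$,
\[
0\ge G_z(Y+v)+G_z(Y-v)-2G_z(Y)\ge\sum_{i\in S}c_i\ip{u_i}{v}^2-|v|^2 .
\]
This means that
\begin{equation}\label{eq:matrix}
\sum_{i\in S}c_iu_iu_i^\top\preceq\Id .
\end{equation}
Taking the trace, and testing on $u_i$, gives (a).

\smallskip\noindent\emph{Step 2: the map $z\mapsto y(z)$ expands.}
Let $y=y(z)$, $y'=y(z')$, $g=y-z$ and $g'=y'-z'$. We compare $y'$ with the competitor $z'+g=y+z'-z$, and then use convexity and $g=\nabla\Phi(y)$:
\[
\Phi(y')-\tfrac12|g'|^2\ge\Phi(y+z'-z)-\tfrac12|g|^2\ge\Phi(y)-\tfrac12|g|^2+\ip{g}{z'-z}.
\]
Adding the same inequality with $z$ and $z'$ exchanged gives $\ip{g-g'}{z-z'}\ge0$, that is,
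\begin{equation}\label{eq:expand}
\ip{y(z)-y(z')}{z-z'}\ge|z-z'|^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: intersections of planks are unlikely.}
We claim that, for every $I\subseteq[n]$,
\begin{equation}\label{eq:small}
\Delta_I\Pr(I\subseteq S)\le\prod_{i\in I}\frac{2d\,\delta_i}{\eps}.
\end{equation}
We may assume $\Delta_I>0$ and $j=|I|\ge1$. Let $V$ be the span of $(u_i)_{i\in I}$ and $\pi_V$ the orthogonal projection onto it. If $I\subseteq S$, then $\pi_VY$ belongs to
\[
Q=\{v\in V:|\ip{u_i}{v}-b_i|<\delta_i\text{ for all }i\in I\},
\]
whose $j$-dimensional volume is $|Q|=\Delta_I^{-1}\prod_{i\in I}2\delta_i$. When $z-z'\in V$, inequality~\eqref{eq:expand} gives $|\pi_Vy(z)-\pi_Vy(z')|\ge|z-z'|$. Thus, within each translate of $V$, the set of $z$ with $\pi_Vy(z)\in Q$ is a $1$-Lipschitz image of a subset of $Q$, and has volume at most $|Q|$.

Let $\omega_k$ be the volume of the $k$-dimensional unit ball, with $\omega_0=1$. Integrating over the translates of $V$ that meet $\rho\,\ball$, and using the standard estimate $\omega_{k-1}/\omega_k\le\sqrt k/2$, we obtain
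\[
\Pr(I\subseteq S)\le\frac{\omega_{d-j}\,\rho^{d-j}\,|Q|}{\omega_d\,\rho^d}\le\frac1{\Delta_I}\prod_{i\in I}\frac{\sqrt d\,\delta_i}{\rho}.
\]
Since $\sqrt d/\rho\le2d/\eps$, this proves~\eqref{eq:small}.

\smallskip\noindent\emph{Step 4: proof of (b).}
By~\eqref{eq:matrix}, Lemma~\ref{lem:det} applies to the index set $J\cap S$. Taking expectations, and using~\eqref{eq:small} and $\Delta_I\le1$, we get
\[
\E\Big[\prod_{i\in J\cap S}(1+t_i)^{c_i}\Big]
\le\sum_{I\subseteq J}\Delta_I^2\Pr(I\subseteq S)\prod_{i\in I}c_it_i
\le\prod_{i\in J}\Big(1+\frac{2d}{\eps}c_it_i\delta_i\Big),
\]
which implies (b).
\end{proof}

\subsection{Second moment and proof of Theorem~\ref{th:plank}}

Put $t_i=\kappa/\delta_i$. If the ratio $\log p_i^{-1}/\log(1+t_i)$ is at most $1$, let $c_i$ be this ratio. For the other indices take $c_i>1$, so close to $1$ that $\sum_ic_i\delta_i\le1-\eps$; this is possible by~\eqref{eq:budget}. Let $S$ be given by Proposition~\ref{prop:point}. By (a), it contains only indices of the first kind, so
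\[
(1+t_i)^{c_i}=p_i^{-1}\qquad\text{for all }i\in S.
\]
Let $F=[n]\setminus A$ be the set of failed planks, taken independent of $S$, and define
\[
Z(F)=\E_S\Big[\mathbf 1_{\{S\subseteq F\}}\prod_{i\in S}p_i^{-1}\Big].
\]
If $Z(F)>0$, some point of $K$ lies in no active plank. Clearly $\E[Z]=1$. Let $S'$ be an independent copy of $S$. Averaging first over $F$, then using (b) with $J=S'$, and finally using (a), we find
\[
\E[Z^2]=\E\Big[\prod_{i\in S\cap S'}p_i^{-1}\Big]\le\E\Big[\exp\Big(\frac{2d\kappa}{\eps}\sum_{i\in S'}c_i\Big)\Big]\le\exp\Big(\frac{2\kappa d^2}{\eps}\Big).
\]
The Cauchy--Schwarz inequality gives $\Pr(Z>0)\ge1/\E[Z^2]$, as required.\qed

\section{Performance of the equispaced placement}\label{sec:cost}

We now return to Problem~\ref{prob}. The following bound holds at finite $n$ and also allows unequal failure probabilities.

\begin{theorem}[Cost of any placement]\label{th:cost}
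In setting (E) or (N), let the sensors fail independently with probabilities $p_i\in(0,1)$, and assume $M=\sum_i\log p_i^{-1}\ge3$. Then every placement $x$ satisfies
\begin{equation}\label{eq:main}
C(x)\ge\frac{\log M-2\log d-2\log\log M-11}{2M}.
\end{equation}
\end{theorem}

For a fixed common probability $p$, comparison with~\eqref{eq:source} gives
\[
C(\xeq)\le\inf_xC(x)+\frac{\log d+\log\log n+O(1)}{n\log p^{-1}},
\]
where the $O(1)$ term depends only on $p$. In particular, $\inf_xC(x)/C(\xeq)\to1$ whenever $d=n^{o(1)}$, uniformly in $K$.

\begin{proof}
For $\sigma>0$, surround each sensor by the plank of width $\delta=\sigma/M$. Take $\eps=1/(\sigma+1)$ and $\kappa=\delta e^{\sigma+1}$. The left-hand side of~\eqref{eq:budget} is at most
\[
\frac{\delta M}{\log(1+e^{\sigma+1})}<\frac{\sigma}{\sigma+1}=1-\eps .
\]
Theorem~\ref{th:plank} therefore yields
\begin{equation}\label{eq:tail}
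\Pr(\text{the active planks cover }K)\le\frac{2\kappa d^2}{\eps}=\frac{2e\,d^2\sigma(\sigma+1)e^{\sigma}}{M}.
\end{equation}
Let $\sigma_0=\log M-2\log d-2\log\log M$, which we may assume positive. For $\sigma\le\sigma_0\le\log M$ we have $\sigma(\sigma+1)\le2\log^2M$, and an uncovered point forces $C_0(x_A)\ge\sigma/(2M)$. Hence
\[
2M\,C(x)\ge\int_0^{\sigma_0}\Big(1-\frac{4e\,d^2\log^2M}{M}\,e^\sigma\Big)\mathrm d\sigma\ge\sigma_0-4e ,
\]
and $4e<11$.
\end{proof}

\begin{rem}\label{rem:triangle}
Problem~\ref{prob} does not reduce exactly to the interval. In setting (E), let $K$ be an equilateral triangle of height $1$, and let three lines cross it, each parallel to a different side and at distance $1/6$ from it. The distances from a point of $K$ to the sides sum to $1$. So the cost is at most $1/6$ with no failure, and at most $1/3$ with any single failure. For $\xeq$ the corresponding costs are $1/6$ and $1/2,\,1/3,\,1/2$. Since $\xeq$ is optimal on the interval for small $p$~\cite[Proposition~2]{FGGH}, the tilted placement beats the one-dimensional optimum by at least $p/3-O(p^2)$.
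\end{rem}

\section{Large dimensions}\label{sec:large}

When the dimension is a power of $n$, tilting can improve the leading constant. The example is the ball $K_d=\{s\in\real^d:\sum_j|s_j|\le1\}$ in setting (N).

\begin{theorem}[Cost in the $\ell_1$ ball]\label{th:cross}
Fix $p\in(0,1)$. If $n/d$ exceeds a constant depending only on $p$, there is a placement $x$ for $K_d$, in setting (N), with
\[
C(x)\le\frac{\log(n/d)+\log\log(n/d)+O(1)}{2n\log p^{-1}},
\]
where the $O(1)$ term depends only on $p$.
\end{theorem}

For $d\ge n$ the logarithm disappears. The hyperplanes $H_i=\{s_i=0\}$ then give $C_0(x_A)=1/(2|A|)$ for every nonempty $A$, which is optimal by Ball's theorem.

The bound~\eqref{eq:main} is void for $d\ge\sqrt n$. The next result reaches all powers of $n$ below the first.

\begin{theorem}[Persistence of the logarithm]\label{th:order}
Fix $p\in(0,1)$, $\alpha\in[0,1)$ and $\eta\in(0,1-\alpha)$. In setting (E) or (N) with $d\le n^\alpha$, every placement satisfies
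\[
C(x)\ge\frac{1-\alpha-\eta-o(1)}{2\log\frac{8}{\eta p}}\,\frac{\log n}{n}\qquad\text{for }n\to\infty,
\]
uniformly in $d$, $K$ and $x$.
\end{theorem}

To compare these results, let $\Gamma$ be the infimum of $C(x)/C(\xeq)$ over all norms on $\real^d$ and all placements, where $d=\lfloor n^\alpha\rfloor$, $0\le\alpha<1$, and $p$ is fixed. Theorems~\ref{th:cost} and~\ref{th:cross} give
\begin{equation}\label{eq:ratio}
1-2\alpha-o(1)\le\Gamma\le1-\alpha+o(1).
\end{equation}
By Theorem~\ref{th:order}, $\liminf_n\Gamma$ is positive for every $p$, and it tends to $1-\alpha$ as $p\to0$. In that limit, no norm allows a larger improvement than the $\ell_1$ norm.

\subsection{Coordinate clusters and proof of Theorem~\ref{th:cross}}

Write $a=\log p^{-1}$ and $\ell=\log(n/d)$, which we assume large. Set
\[
k=\Big\lceil\frac{\ell+\log\ell}{a}\Big\rceil,\qquad m=\Big\lfloor\frac n{dk}\Big\rfloor,\qquad v=\frac1{d(1-1/\ell)},\qquad r=\frac v{2m},
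\]
so that $r=\frac k{2n}(1+O(1/\ell))$. Divide $[-v,v]$ into $m$ equal cells. For each coordinate $j$ and each cell center $b$, put a cluster of $k$ sensors on the hyperplane $\{s_j=b\}$. Its distance from a point $s$ is $|s_j-b|/2$. Any remaining sensors are placed arbitrarily.

For $1\le i\le m$, call a coordinate \emph{$i$-broken} if $i$ consecutive clusters of that coordinate fail entirely. Let $E_i$ be the event that more than $d/\ell$ coordinates are $i$-broken. Outside $E_i$, at least $1/v$ coordinates are not $i$-broken, and every $s\in K_d$ has $|s_j|\le v$ for one of them. A block of $i$ consecutive cells containing $s_j$ then holds an active sensor, so $C_0(x_A)\le(2i-1)r$. Consequently,
\begin{equation}\label{eq:layers}
C(x)\le r+2r\sum_{i=1}^{m-1}\Pr(E_i)+\Pr(E_m).
\end{equation}

A coordinate is $i$-broken with probability at most $mp^{ik}$. Since $m\le e^\ell/k$ and $p^k\le e^{-\ell}/\ell$, Markov's inequality gives $\Pr(E_i)\le\ell mp^{ik}\le p^{(i-1)k}/k$. The sum in~\eqref{eq:layers} is therefore $O(1/\ell)$.

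For the last term, let $h=\lceil d/\ell\rceil$. The coordinates are independent and $mk\ge e^\ell/2$, so for large $\ell$
\[
\Pr(E_m)\le\binom dh p^{mkh}\le(e\ell p^{mk})^h\le e^{-ae^\ell h/4}\le e^{-an/(4\ell)}\le\frac1n,
\]
where the last step uses $\ell\le\log n$. Thus $C(x)\le(k+O(1))/(2n)$, as claimed.\qed

\subsection{Failures in rounds and proof of Theorem~\ref{th:order}}

In high dimension the second moment used in \S~\ref{sec:plank} may be large. We instead expose the failures in several rounds, each of which shrinks the set of planks that still have to fail. Given $q\in(0,1)$ and $\beta\in(0,1/16]$, call a random set $S\subseteq[n]$ \emph{$L$-dispersed} if
\[
\E\big[(2/q)^{|J\cap S|}-1\big]\le L\,(e^{\beta|J|}-1)\qquad\text{for every }J\subseteq[n].
\]
A \emph{value} of $S$ is a set that it equals with positive probability. One round is described by the following lemma, proved in Appendix~\ref{ap:round}.

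\begin{lemma}\label{lem:round}
Let $S$ be $L$-dispersed, with $L\ge1$, and assume $|S|\le N$ for some real $N>0$. Let $F$ contain each element of $[n]$ independently with probability $q$. With probability at least $1-6L\beta^{1/4}$ over $F$, there is a $2L$-dispersed random set $T$ with $|T|\le\sqrt\beta N$, each of whose values has the form $S'\setminus F$ for a value $S'$ of $S$.
\end{lemma}

Let $R=\lceil3/\eta\rceil\le4/\eta$, and set
\[
q=\frac pR,\qquad t=n^{1-\alpha-\eta},\qquad\eps=\frac1{\log n},\qquad c=\frac{\log(2/q)}{\log(1+t)},\qquad\delta=\frac{1-\eps}{nc}.
\]
Apply Proposition~\ref{prop:point} to the planks of width $\delta$ around the sensors, with all $c_i=c$ and $t_i=t$. We have $(1+t)^c=2/q$ and $c\delta\le1/n$. By part (b), $S$ is thus $1$-dispersed with $\beta=2n^{-\eta}\log n$.

Let $F_1,\dots,F_R$ be independent copies of $F$. Apply Lemma~\ref{lem:round} to them in turn, starting from $N=n$. All rounds succeed with probability at least $1-6\cdot2^R\beta^{1/4}=1-o(1)$. The final random set has size at most $n\beta^{R/2}$, which is less than $1$ for large $n$, so it is empty. Hence some value of $S$ is contained in $F_1\cup\dots\cup F_R$.

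This union contains each index independently with probability at most $Rq=p$, so it can be coupled to lie inside the set of failed sensors. With probability $1-o(1)$, some point of $K$ therefore lies in no active plank, and $C(x)\ge(1-o(1))\delta/2$. Finally, $\log(1+t)\ge(1-\alpha-\eta)\log n$ and $2/q\le8/(\eta p)$.\qed

\section{Random placements and the Cort\'es model}\label{sec:other}

Two further constants are computed in~\cite[Theorems~3 and~4]{FGGH}. Independent uniform positions in $[0,1]$ have expected cost asymptotic to $\frac1{2(1-p)}\frac{\log n}n$. In the Cort\'es model, where a uniformly random set of $\lfloor pn\rfloor$ sensors fails, $\xeq$ has the same leading term as in~\eqref{eq:source}. Parallel hyperplanes attain these costs in every body. In fixed dimension, neither constant can be lowered.

\begin{corollary}[Other models]\label{cor:other}
Fix $p\in(0,1)$ and $d$, and consider setting (E) or (N).
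\begin{itemize}
\item[(a)] If the hyperplanes in Problem~\ref{prob} are drawn independently from any common law, which may depend on $n$, then
\[
\E[C(x)]\ge\frac{\log n-2\log\log n-O(1)}{2(1-p)n}.
\]
\item[(b)] In the Cort\'es model with $\lfloor pn\rfloor$ failures, every placement has expected cost at least
\[
\frac{\log n-2\log\log n-O(1)}{2n\log p^{-1}}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
If $f$ is nonincreasing with values in $[0,1]$, then
\begin{equation}\label{eq:compare}
\E[f(X)]\ge\E[f(X')]-\Pr(X>X').
\end{equation}
(a) Let $f(k)$ be the expected value of $C_0$ for $k$ active hyperplanes drawn from the given law. Put $\lambda=(1-p)n+n^{2/3}$, and take independent $X\sim\mathrm{Bin}(n,1-p)$ and $X'\sim\mathrm{Bin}(n^2,\lambda/n^2)$. Then $\E[f(X)]=\E[C(x)]$, while $\E[f(X')]$ is the mean cost of $n^2$ random sensors with failure probability $1-\lambda/n^2$. Theorem~\ref{th:cost} applies to each realization of the latter, with $M=\lambda+O(1)$. Chernoff's bound gives $\Pr(X>X')\le e^{-\Omega(n^{1/3})}$, and~\eqref{eq:compare} concludes.

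(b) Let $f(k)$ be the average of $C_0(x_A)$ over $|A|=k$. Argue in the same way with $X=n-\lfloor pn\rfloor$ and $X'\sim\mathrm{Bin}(n,1-p+n^{-1/3})$, for which $M=n\log p^{-1}+O(n^{2/3})$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed failure probability, the constant found in~\cite{FGGH} for the interval remains optimal for hyperplane sensors, in the settings of both Bang and Ball, as long as $d=n^{o(1)}$. For general norms this range cannot be enlarged to any positive power of $n$.

Three quantitative questions remain. In fixed dimension we determine the optimal cost up to $O(\log\log n/n)$, whereas~\cite{FGGH} reaches $O(1/n)$ on the interval. For fixed $p$ and $0<\alpha<1$, we do not know whether the upper bound in~\eqref{eq:ratio} is the true limit. We also do not know whether the term $\log d$ in~\eqref{eq:main} is needed in the Euclidean setting, since our example uses the $\ell_1$ norm. Point sensors in higher dimension, raised in~\cite{FGGH}, are a different extension and are not treated here.

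\appendix

\section{Proof of Lemma~\ref{lem:coord}}\label{ap:coord}

By increasing $\mu_1$, we may assume $\eps+\sum_i\mu_i=1$.

\smallskip\noindent\emph{Setting (E).}
Rescale so that $w(K)=2$, which gives~\eqref{eq:dist} with equality. The body $K-K$ has support function $w_K\ge2$ on unit vectors, so it contains $2\ball$. Hence $K$ contains a translate of each segment $[-u_i,u_i]$. By Steinhagen's inequality~\cite{St}, every convex body in $\real^d$ has inradius at least $w(K)/(2\sqrt{d+1})$. So $K$ also contains a translate of $\ball/\sqrt{d+1}$. The Minkowski combination of these subsets with weights $\mu_1,\dots,\mu_n,\eps$ lies in $K$ by convexity. After a translation, this is~\eqref{eq:zono}.

\smallskip\noindent\emph{Setting (N).}
We use a variational argument of the type behind John's ellipsoid theorem. Let $h(\xi)=\max_{y\in K}|\ip\xi y|$, which is the support function of $K$ because $K=-K$. Let $\varphi_i$ be a normal of $H_i$ with $h(\varphi_i)=1$. Among the invertible matrices $T$ with $TK\subseteq\ball$, maximize
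\[
\mathcal J(T)=\frac\eps d\log|\det T|-\sum_i\mu_i\log|T^{-\top}\varphi_i| .
\]
These matrices form a bounded set. They satisfy $|T^{-\top}\varphi_i|\ge\max_{y\in K}\ip{T^{-\top}\varphi_i}{Ty}=1$, so $\mathcal J(T)\to-\infty$ as $\det T\to0$. The maximum is therefore attained. Changing coordinates, we may assume that it is attained at $T=\Id$. Then $K\subseteq\ball$, so $w_K\le2$ and~\eqref{eq:dist} holds.

Fix $\xi\in\real^d$ and let $T_\tau=\Id+\tau\xi\xi^\top$ for small $\tau>0$. For $y\in K$,
\[
|T_\tau y|\le1+\tau h(\xi)^2+O(\tau^2).
\]
Moreover, $\mathcal J(\lambda T)=\mathcal J(T)+\log\lambda$ for $\lambda>0$. Rescaling $T_\tau$ to make it admissible thus gives $\mathcal J(T_\tau)\le\mathcal J(\Id)+\tau h(\xi)^2+O(\tau^2)$. Comparing the terms of first order in $\tau$, we find
\[
\frac\eps d|\xi|^2+\sum_i\mu_i\ip{u_i}{\xi}^2\le h(\xi)^2 .
\]
Since $\eps+\sum_i\mu_i=1$, the Cauchy--Schwarz inequality yields
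\[
\frac{\eps}{\sqrt d}|\xi|+\sum_i\mu_i|\ip{u_i}{\xi}|\le h(\xi).
\]
This inequality between support functions holds for all $\xi$, and implies~\eqref{eq:zono}.\qed

\section{Proof of Lemma~\ref{lem:det}}\label{ap:det}

Let $U$ have columns $\sqrt{c_it_i}\,u_i$. The equality in the lemma is the expansion of $\det(\Id+UU^\top)=\det(\Id+U^\top U)$ in principal minors.

For the inequality, diagonalize $\Id-\sum_ic_iu_iu_i^\top$ and add its nonzero terms to the family, with $t_i=0$. We may thus assume $\sum_ic_iu_iu_i^\top=\Id$. By the Cauchy--Binet formula,
\[
\det\Big(\sum_ic_i(1+t_i)u_iu_i^\top\Big)=\sum_{|I|=d}\lambda_I\prod_{i\in I}(1+t_i),\qquad\lambda_I=\Delta_I^2\prod_{i\in I}c_i .
\]
This is an identity in the variables $t_i$. Its value and its first derivatives at $t=0$ give $\sum_I\lambda_I=1$ and $\sum_{I\ni i}\lambda_I=c_i$. By the weighted inequality of arithmetic and geometric means, the right-hand side is at least $\prod_i(1+t_i)^{c_i}$.\qed

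\section{Proof of Lemma~\ref{lem:round}}\label{ap:round}

We adapt the argument of~\cite{MNSZ}. Let $\nu$ be the law of $S$, take $S$ and $F$ independent, and define
\[
Z(U)=\sum_{S'\subseteq U}\nu(S')\,q^{-|S'|}\qquad\text{for }U\subseteq[n].
\]
Summing over the values of $S$ shows that $\Pr(S\cup F=U)=Z(U)\Pr(F=U)$. Hence
\begin{equation}\label{eq:planted}
\Pr\big(Z(S\cup F)\le\beta^{1/4}\big)\le\beta^{1/4}.
\end{equation}
Put $m=\sqrt\beta N$, and let $Z^*$ be the part of the sum $Z(S\cup F)$ that comes from sets $S'$ with $|S'\cap S|>m$. For an integer $k>m$ we have $q^{-k}\le2^{1-m}((2/q)^k-1)$. For fixed $S$, dispersion with $J=S$ therefore gives
\begin{align*}
\E_F[Z^*]=\sum_{S':\,|S'\cap S|>m}\nu(S')\,q^{-|S'\cap S|}
&\le2^{1-m}L\,(e^{\sqrt\beta m}-1)\\
&\le2L\sqrt\beta\; m\,e^{m/4}2^{-m}\le2L\sqrt\beta .
\end{align*}
Call the pair $(S,F)$ \emph{good} if $Z^*<Z(S\cup F)$. By~\eqref{eq:planted} and Markov's inequality, the pair fails to be good with probability at most $(1+2L)\beta^{1/4}\le3L\beta^{1/4}$.

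For a good pair, there is a value $S'\subseteq S\cup F$ with $|S'\cap S|\le m$. Choose one and set $T=S'\setminus F$. Then $T\subseteq S'\cap S$, so $|T|\le m$.

By Markov's inequality again, with probability at least $1-6L\beta^{1/4}$ the set $F$ is such that the pair is good with probability at least $1/2$ over $S$. Fix such an $F$, and form $T$ from $S$ conditioned on the pair being good. The function $k\mapsto(2/q)^k-1$ is nonnegative and increasing, $T\subseteq S$, and the conditioning at most doubles probabilities. Hence $T$ is $2L$-dispersed.\qed

\begin{thebibliography}{99}

\bibitem{FGGH} P.~Frasca, F.~Garin, B.~Gerencs\'er, and J.~M. Hendrickx, ``Optimal one-dimensional coverage by unreliable sensors,'' arXiv:1404.7711, 2014.

\bibitem{Bang} T.~Bang, ``A solution of the `plank problem','' \emph{Proc. Amer. Math. Soc.}, vol.~2, pp.~990--993, 1951.

\bibitem{Ball} K.~Ball, ``The plank problem for symmetric bodies,'' \emph{Invent. Math.}, vol.~104, pp.~535--543, 1991.

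\bibitem{Ver} W.~Verreault, ``Plank theorems and their applications: a survey,'' arXiv:2203.05540, 2022.

\bibitem{AP} A.~Akopyan and A.~Polyanskii, ``A short proof of Ball's plank theorem,'' arXiv:2609.36163, 2026.

\bibitem{BP} E.~Bakaev and A.~Polyanskii, ``Optimal partial plank coverings,'' arXiv:2607.27483, 2026.

\bibitem{CH} N.~Chenavier and R.~Hemsley, ``Extremes for the inradius in the Poisson line tessellation,'' \emph{Adv. Appl. Probab.}, vol.~48, 2016.

\bibitem{flats} ``Planks through points: covering by spanned flats, optimal and random,'' arXiv:2612.32629, 2026.

\bibitem{Cortes} J.~Cort\'es, ``Deployment of an unreliable robotic sensor network for spatial estimation,'' \emph{Systems Control Lett.}, vol.~61, 2012.

\bibitem{CC} L.~A. Caffarelli and X.~Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem{Kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd~ed. Cambridge University Press, 1985.

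\bibitem{BallCube} K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989, pp.~251--260.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.

\bibitem{St} P.~Steinhagen, ``\"Uber die gr\"o\ss te Kugel in einer konvexen Punktmenge,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol.~1, pp.~15--26, 1922.

\end{thebibliography}

\end{document}
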